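\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\cD{{\mathcal D}}
\def\cN{{\mathcal N}}
\def\cX{{\mathcal X}}
\def\bs{\mathbf s}
\def\one{\mathbf 1}
\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\ff{\varphi}
\def\al{\alpha}
\def\ga{\gamma}
\def\la{\lambda}
\def\de{\delta}
\def\De{\Delta}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{On the rate of convergence of greedy algorithms with arbitrary weakness sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the estimates of Spivak and Temlyakov for weak greedy algorithms can be improved, and we remove their assumption that the weakness sequence is monotone. For an arbitrary weakness sequence we bound the error of the Dual Greedy Algorithm in any Banach space of dimension at least two with modulus of smoothness at most $\ga u^q$. This covers the Weak Greedy Algorithm in a Hilbert space. For large $\ga$, and for the version of the algorithm whose step is computed from the selected element, we construct renormed subspaces of $L_q$ in which the bound is attained up to a constant factor. In this setting a periodic weakness sequence acts like an explicit constant one. For the Hilbert norm itself and weakness parameters not exceeding $t\le 1/10$, we determine the exponent up to a factor $1+35t$.
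\end{abstract}

\section{Introduction}
\label{In}

Spivak and Temlyakov \cite{ST} estimate the error of two weak greedy algorithms when the weakness sequence is nonincreasing. In Section 6 of their paper they ask for rates without this assumption. They single out the sequences $\tau(\cN,t)$, which equal $t$ on a set $\cN$ of iterations and vanish elsewhere. The difficulty is that a step with a small weakness parameter is not merely lost. It may spoil the residual and slow down the later steps. Our goal is to measure this effect and to show by examples that the answer is optimal. We first fix the notation.

Let $1<q\le2$ and $p:=q/(q-1)$. Denote by $\cX(q,\ga)$ the class of real Banach spaces $X$ with $\dim X\ge2$ and
$$
\rho(u,X):=\sup_{\|x\|=\|y\|=1}\frac{\|x+uy\|+\|x-uy\|}{2}-1\le\mu(u):=\ga u^q,\qquad u\ge0.
$$
A dictionary $\cD$ is a symmetric set of unit vectors with dense span. Its closed convex hull is $A_1(\cD)$, and $\|\cdot\|_{A_1(\cD)}$ is the gauge of this set. For $f\ne0$ let $F_f$ be the (unique) norming functional of $f$, and let $r_\cD(f):=\sup_{g\in\cD}F_f(g)$. A weakness sequence is any sequence $\tau=\{t_k\}_{k=1}^\infty\subset[0,1]$.

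{\bf Dual Greedy Algorithms DGA$(\tau,b,\mu)$ and DGA$(\tau,b,\mu)^*$} (see \cite{T1}). Let $b\in(0,1]$, $c_*:=(b/(2\ga))^{p-1}$ and $f_0:=f$. If $f_{m-1}=0$, all further residuals are zero. Otherwise choose $\ff_m\in\cD$ with
$$
F_{f_{m-1}}(\ff_m)\ge t_mr_\cD(f_{m-1})
$$
and put
\be\label{step}
f_m:=f_{m-1}-c_m\ff_m,\qquad c_m:=c_*\varrho_m^{p-1}\|f_{m-1}\|.
\ee
Here $\varrho_m:=t_mr_\cD(f_{m-1})$ for the DGA and $\varrho_m:=F_{f_{m-1}}(\ff_m)$ for the DGA$^*$. Formula (\ref{step}) is the solved form of the equations for $c_m$ in \cite{T1,ST}. It also makes sense for $t_m=0$.

{\bf Weak Greedy Algorithm WGA$(\cD,\tau,b)$.} This is the DGA$^*$ in a Hilbert space with $\mu(u)=u^2/2$. In this case $c_m=b\<f_{m-1},\ff_m\>$.

Let $\ga_m^{\tau,b,\mu}(\al,X)$ be the supremum of $\|f_m\|/(\|f\|^{1-\al}\|f\|_{A_1(\cD)}^\al)$ over all $\cD$, all nonzero $f\in A_1(\cD)$ and all realizations of the DGA. A star denotes the same quantity for the DGA$^*$.

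\begin{Theorem}[{\cite[Theorem 3.2]{ST}}]\label{known}
Let $\tau$ be positive and nonincreasing, and let $X\in\cX(q,\ga)$. For $0\le\al\le\frac{(1-b)t_m}{1+(1-b)t_m}$ both quantities are at most
$\left(1+(1-b)c_*\sum_{k=1}^mt_k^p\right)^{-\al/p}$.
\end{Theorem}

Theorem 2.3 of \cite{ST} is a similar bound for the WGA, with $1-b/2$ in place of $1-b$ in the range of $\al$.

To state our main result, set
$$
\kappa:=(1-2^{1-p})^{q-1},\qquad \nu:=1-\kappa b,\qquad w(s):=(1+\nu s)s^{p-1}.
$$
Note that $0<\kappa<1$, and $\kappa=1/2$ for $q=2$. For $\bs=\{s_k\}\subset[0,1]$ and $R\ge1$ define
\be\label{S}
W_k:=R^p+\sum_{j=1}^kw(s_j),\qquad S_m(\bs,R):=\sum_{k=1}^m\frac{\nu s_k^p}{W_k}.
\ee
Let $\bar t:=\sup_kt_k$. Call $\bs$ {\it admissible} if $t_k\le s_k\le\bar t$ for all $k$, and put
$$
E_m(\tau,R):=\min\{S_m(\bs,R):\ \bs\ \text{is admissible}\}.
$$

\begin{Theorem}\label{main}
Let $1<q\le2$, $b\in(0,1]$ and $\ga>0$. There is $C=C(q,b,\ga)$ such that the following holds for every weakness sequence $\tau$, every $R\ge1$ and every $m$.

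{\rm(i)} If $X\in\cX(q,\ga)$ and $\|f\|_{A_1(\cD)}\le R\|f\|$, then every realization of the DGA$(\tau,b,\mu)$ or the DGA$(\tau,b,\mu)^*$ satisfies
$$
\|f_m\|\le Ce^{-E_m(\tau,R)/p}\|f\|.
$$

{\rm(ii)} If $\ga\ge\ga_0(q,b)$, then there are $X\in\cX(q,\ga)$ isomorphic to a subspace of $L_q$, a dictionary $\cD$, an element $f\ne0$ with $\|f\|_{A_1(\cD)}\le CR\|f\|$, and a realization of the DGA$(\tau,b,\mu)^*$ such that
$$
\|f_m\|\ge C^{-1}e^{-E_m(\tau,R)/p}\|f\|.
$$
\end{Theorem}

Part (i) is proved in Section \ref{U} and part (ii) in Section \ref{B}. Section \ref{H} contains a simpler example for the Hilbert norm. In Section \ref{A} we evaluate $E_m$ in several cases. For $\ga\ge\ga_0$ and $f\in A_1(\cD)$, the worst-case error of the DGA$^*$ over $\cX(q,\ga)$ has the following orders.
\begin{itemize}
\item For positive nonincreasing $\tau$ it is $\exp\bigl(-\frac1p\sum_{k\le m}\frac{\nu t_k}{(1+\nu t_k)k}\bigr)$. For $t_k=1/\ln(k+2)$ this is of order $(\ln m)^{-\nu/p}$, whereas the bound in Theorem \ref{known} does not tend to zero.
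\item For nonzero periodic $\tau$ it is the same as for an explicit constant weakness parameter $t_*$.
\item For $q=2$ and $\tau(\cN,t)$ with a periodic set $\cN$ of density $d>0$, this parameter is
$$
t_*=\frac{2t\sqrt d}{1+\sqrt d}.
$$
For instance, if $b=1$, every fourth step is greedy and the other elements are selected arbitrarily, the order is $m^{-1/8}$.
\end{itemize}

{\bf Novelty.} Theorem \ref{main} requires no regularity of $\tau$ and loses no constant in the exponent. It also includes $b=1$, where Theorem \ref{known} gives no decay (this limitation is noted in \cite{T2}).

The closest work on general weakness sequences is that of Novikov \cite{N}, who obtained an explicit convergence criterion for the WGA. He considers $\inf\{\sum_n s_n^2/\sum_{k\le n}s_k:\ s_n\ge t_n\}$ and evaluates it up to constant factors. Our $E_m$ is a finite variant of this quantity. The weights $1+\nu s_k$ in (\ref{S}) are needed to get the rate.

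Lower bounds for a constant weakness parameter in Hilbert spaces were obtained by Livshitz and Temlyakov \cite{LT} and, with the sharp exponent for $t=b=1$, by Klusowski and Siegel \cite{KS}. From these papers we take the plan of prescribing the residuals first and building the dictionary from their differences. The sequence $B_n$ in Section \ref{U} goes back to \cite{DT,T1}. The use of convex envelopes to keep an exact smoothness constant is taken from \cite{ALM}. The new ingredients are a comparison argument that replaces monotonicity, and the construction in Section \ref{B}.

\section{Upper bounds for the DGA$(\tau,b,\mu)$}
\label{U}

In the notation of the next lemma, the proofs in \cite{T1,T2,ST} rest on the bound $1-(1-b)y$ for one step. We need a more precise one.

\begin{Lemma}\label{one}
Let $X\in\cX(q,\ga)$, $\|x\|=\|\ff\|=1$ and $0\le\varrho\le F_x(\ff)$. Put $u:=c_*\varrho^{p-1}$ and $y:=uF_x(\ff)$. Then $u\le5/3$ and, with some $c(q)>0$,
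$$
\|x-u\ff\|\le1-\max\{c(q)y,\ \nu y-3y^2\}.
$$
\end{Lemma}
\begin{proof}
Every space of dimension at least two satisfies $\rho(v,X)\ge\sqrt{1+v^2}-1$ (see \cite[Section 1.e]{LTz}). Hence $\ga2^q\ge\sqrt5-1$ and
$$
y\le u\le(2\ga)^{1-p}\le2/(\sqrt5-1)<5/3.
$$
Assume $u>0$, and let $h(v):=\|x-v\ff\|-1+vF_x(\ff)$. This function is nonnegative on $\mathbb R$. For $0<v\le u$ and $0\le\omega\le1/2$ we have $\|x-\omega v\ff\|\ge1-\omega y>0$. The smoothness inequality at the point $x-\omega v\ff$ gives
$$
h(v)+h(2\omega v-v)-2h(\omega v)\le2\ga(1-\omega)^qv^q(1-\omega y)^{1-q}.
$$
Let $\Theta:=\sup_{0<v\le u}h(v)/(2\ga v^q)$. Taking $\omega=0$ we get $\Theta\le1$. In general,
\be\label{Th}
\Theta\le2\omega^q\Theta+(1-\omega)^q(1-\omega y)^{1-q}.
\ee
For $\omega=2^{1-p}$ we have $2\omega^q=\omega$, so $\Theta\le\kappa/(1-y/2)\le\kappa+3y$. On the other hand, replace $\Theta$ by $1$ and $y$ by $5/3$ on the right of (\ref{Th}). The result is $1-(5-2q)\omega/3+o(\omega)$ as $\omega\to0$. Thus $\Theta\le1-c(q)$. Finally, $2\ga u^q=bu\varrho\le by$, and so $\|x-u\ff\|\le1-y+b\Theta y$.
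\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
We may assume $f_m\ne0$. By Lemma \ref{one} the numbers $a_n:=\|f_n\|$ do not increase. Put
$$
B_n:=\max\{1,(pc_*)^{1/p}\}R\|f\|+\sum_{k=1}^nc_k,\qquad Z_n:=\frac{B_n}{a_n},\qquad V_n:=\frac{Z_n^p}{pc_*}.
$$
Then $V_n$ is nondecreasing and $R^p\le V_0\le CR^p$. Since $\|f_n\|_{A_1(\cD)}\le B_n$, we have $r_\cD(f_n)\ge1/Z_n$. Therefore $\theta_n:=\varrho_nZ_{n-1}\ge t_n$. Set $x_n:=c_n/B_{n-1}$ and $A_n:=p\ln(a_{n-1}/a_n)$. Then
\be\label{xV}
px_n=\theta_n^{p-1}/V_{n-1},\qquad \ln(V_n/V_{n-1})\le A_n+px_n.
\ee

Apply Lemma \ref{one} to $f_{n-1}/a_{n-1}$, $\ff_n$ and $\varrho_n$. Here $y\ge z:=\min(\theta_n,2)x_n$. Considering the cases $y\ge z/c(q)$ and $y<z/c(q)$ separately, we obtain
\be\label{An}
A_n+\e_n\ge\nu\min(\theta_n,2)\,px_n,\qquad \e_n:=C(q)x_n^2.
\ee
We have $x_n\le2/Z_{n-1}\le2$ and $Z_n\ge(1+x_n)Z_{n-1}$. Hence $x_n^2\le6(Z_{n-1}^{-1}-Z_n^{-1})$, and $\sum_n\e_n\le C$.

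For $s\in[0,1]$ and $\theta\ge0$ we have $(qs-\min(\theta,2))\theta^{p-1}\le(q-1)s^p$. Indeed, the left side is nonpositive for $\theta\ge2$, and $qs\theta^{p-1}-\theta^p$ is largest at $\theta=s$. Combining this with (\ref{xV}) and (\ref{An}), we get for every $s\in[0,1]$
\be\label{tan}
A_n+\e_n\ge\beta(s)\left(\ln\frac{V_n}{V_{n-1}}-\frac{s^{p-1}}{pV_{n-1}}\right),\qquad\beta(s):=\frac{q\nu s}{1+q\nu s}.
\ee

We now build an admissible sequence which follows the algorithm. Start with $W_0=R^p$. Choose $s_n\in[t_n,\bar t]$ so that $W_n=W_{n-1}+w(s_n)$ is as close to $V_n$ as possible. Let $\ell_n:=\max\{0,\ln(V_n/W_n)\}$. We claim that
\be\label{cmp}
A_n+\e_n+\left(\frac{w(s_n)}{W_{n-1}}\right)^2\ge\frac{\nu s_n^p}{W_n}+\beta(\bar t)(\ell_n-\ell_{n-1}).
\ee

If $V_n<W_n$, then $s_n=t_n$ and $\ell_n=0$. By (\ref{xV}) and (\ref{An}),
$A_n+\e_n\ge\nu t_n^p/V_{n-1}\ge\nu s_n^p/W_n$, which gives (\ref{cmp}).

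If $V_n\ge W_n$, use (\ref{tan}) with $s=s_n$. The function $\ln v+s^{p-1}/(pv)$ increases for $v\ge1$. So we may replace $V_{n-1}$ by $W_{n-1}e^{\ell_{n-1}}=\max\{V_{n-1},W_{n-1}\}$, and obtain
$$
A_n+\e_n\ge\beta(s_n)\left(\ell_n-\ell_{n-1}+\ln\Bigl(1+\frac{w(s_n)}{W_{n-1}}\Bigr)-\frac{s_n^{p-1}}{pW_{n-1}}\right).
$$
Either $s_n=\bar t$ or $\ell_n=0$. In both cases $\beta(s_n)(\ell_n-\ell_{n-1})\ge\beta(\bar t)(\ell_n-\ell_{n-1})$. Now (\ref{cmp}) follows from $\ln(1+x)\ge x-x^2$ and the identity $\beta(s)(w(s)-s^{p-1}/p)=\nu s^p$.

It remains to sum (\ref{cmp}). Since $(w(s_n)/W_{n-1})^2\le6(W_{n-1}^{-1}-W_n^{-1})$ and $\ell_0\le C$, we get $p\ln(a_0/a_m)\ge E_m(\tau,R)-C$.
\end{proof}

\begin{Remark}\label{R1}
For $f\in A_1(\cD)$ we have $\|f_m\|\le Ce^{-E_m(\tau,1)/p}$. Indeed, take $R=1/\|f\|$ and note that, since $\nu s^p\le w(s)$,
$$
S_m(\bs,1)-S_m(\bs,R)\le\int_0^\infty\left(\frac1{1+x}-\frac1{R^p+x}\right)dx=p\ln R.
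$$
\end{Remark}

\section{Lower bounds for the WGA$(\cD,\tau,b)$}
\label{H}

In this section $p=q=2$ and $\nu=1-b/2$. It is shown in \cite{LT} that for $b=1$ and a constant weakness parameter $t$, the worst-case exponent is at most an absolute constant times $t$. The next theorem treats nonmonotone sequences, with a constant that is asymptotically sharp as $\bar t\to0$.

\begin{Theorem}\label{HT}
Let $0<\bar t\le1/10$, $b\in(0,1]$ and $R\ge1$, and let $\bs$ be a positive admissible sequence. There are a dictionary $\cD$ in a Hilbert space, a unit vector $f$ with $\|f\|_{A_1(\cD)}\le2R/\bar t$, and a realization of the WGA$(\cD,\tau,b)$ such that
$$
\|f_m\|\ge\exp\bigl(-(1+35\bar t)S_m(\bs,R)/2\bigr),\qquad m=1,2,\dots.
$$
For a given $m$ one can choose $\bs$ with $S_m(\bs,R)$ arbitrarily close to $E_m(\tau,R)$.
\end{Theorem}
\begin{proof}
The last statement holds by continuity. Put $\e:=\bar t$, $s_k':=(1+10\e)s_k\le2\e$, $r_0:=\e/R$, $a_0:=1$, and
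$$
\De_k:=bs_k'r_{k-1}^2,\quad r_k:=r_{k-1}e^{-\De_k},\quad y_k:=s_k'\De_k,\quad a_k:=a_{k-1}\sqrt{1-2\nu y_k}.
$$
Then $\De_k\le2\e^3$, $y_k\le4b\e^4$ and $\De_k^2=by_kr_{k-1}^2$. Define
$$
D(n,k):=\sqrt{\ln^2(r_n/r_k)+\e^2}-\e,\qquad
\xi_k:=\frac12\ln\frac{1-2\nu y_k}{(1-y_k)^2}-D(k-1,k).
$$
The first term of $\xi_k$ lies in $[by_k/4,y_k]$, and $D(k-1,k)\le\De_k^2/(2\e)\le by_k/4$. Hence $0\le\xi_k\le y_k$.

The functions $e^{-|x|}$ and $e^{-\sqrt{x^2+\e^2}}$ are mixtures of Gaussians, so they are positive definite. Therefore there are unit vectors $x_0,x_1,\dots$ in a Hilbert space with
$$
\<x_n,x_k\>=\exp\Bigl(-\sum_{k<j\le n}\xi_j-D(n,k)\Bigr),\qquad k\le n.
$$
For all $n$ and $k$ we have $0<\<x_n,x_k\>\le e^\e r_n/r_k$.

Let $f_k:=a_kx_k$, $v_k:=f_{k-1}-f_k$ and $\ff_k:=v_k/\|v_k\|$. By the choice of $\xi_k$,
$$
\<f_{k-1},v_k\>=y_ka_{k-1}^2,\qquad\|v_k\|^2=by_ka_{k-1}^2=(a_{k-1}\De_k/r_{k-1})^2.
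$$
Thus $v_k=b\<f_{k-1},\ff_k\>\ff_k$ and $\<x_{k-1},\ff_k\>=s_k'r_{k-1}$. Moreover, for every $n$,
$$
\left|\ln\frac{\<x_n,f_k\>}{\<x_n,f_{k-1}\>}\right|\le\ln\frac{a_{k-1}}{a_k}+\xi_k+\De_k\le3y_k+\De_k\le(1+6\e)\De_k.
$$
It follows that $|\<x_n,\ff_k\>|\le e^\e(1+7\e)r_n\le(1+10\e)r_n$.

Take a unit vector $g_0$ orthogonal to all $x_n$, and put $g_1:=r_0x_0+(1-r_0^2)^{1/2}g_0$. Let $\cD:=\{\pm g_0,\pm g_1,\pm\ff_1,\pm\ff_2,\dots\}$, regarded as a dictionary in its closed span. Then $\sup_{g\in\cD}\<x_n,g\>\le(1+10\e)r_n$. So $\{f_k\}$ is a realization of the WGA$(\cD,\tau,b)$ for $f=x_0$, and $\|f\|_{A_1(\cD)}\le2/r_0$.

Finally, $r_k^{-2}\ge r_{k-1}^{-2}+2bs_k'$, $s_k'\ge w(s_k)$ and $r_0^{-2}\ge2(R^2+1)$. These give $r_{k-1}^{-2}\ge2bW_k$. Hence
$$
2\ln\frac1{a_m}\le(1+\e)\sum_{k=1}^m2\nu y_k\le(1+\e)(1+10\e)^2S_m(\bs,R)\le(1+35\e)S_m(\bs,R).
$$
This proves the theorem.
\end{proof}

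\section{Lower bounds for the DGA$(\tau,b,\mu)$}
\label{B}

In a Banach space the matrix $F_{x_n}(x_k)$ need not be symmetric. This allows us to avoid the loss in the exponent of Theorem \ref{HT}.

\begin{Theorem}\label{BT}
Let $1<q\le2$, $b\in(0,1]$ and $\ga\ge\ga_0(q,b)$. Let $\bs\subset(0,1]$ and $R\ge1$. There are $X\in\cX(q,\ga)$ isomorphic to a subspace of $L_q$, a dictionary $\cD$, a unit vector $f$ with $\|f\|_{A_1(\cD)}\le CR$, and a common realization of the DGA$(\bs,b,\mu)$ and the DGA$(\bs,b,\mu)^*$ such that
$$
\|f_m\|\ge C^{-1}e^{-S_m(\bs,R)/p},\qquad m=1,2,\dots.
$$
Here $C=C(q,b,\ga)$.
\end{Theorem}

Theorem \ref{main}(ii) follows. Indeed, choose $\bs\subset(0,1]$ with $s_k\ge t_k$ and $S_m(\bs,R)\le E_m(\tau,R)+1$. Every realization of the DGA$(\bs,b,\mu)^*$ is then a realization of the DGA$(\tau,b,\mu)^*$.

We construct the residuals for the one-sided gauge $\|v_+\|_q$, where $v_+:=\max(v,0)$. First we show how to replace this gauge by a norm without losing the constant $\kappa$.

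\subsection{A renorming lemma}

Let $x_0,x_1,\dots$ be elements of a space $L_q$ with $\|(x_n)_+\|_q=1$. Regard $F_n:=(x_n)_+^{q-1}$ as a functional of norm one. Assume the following, with some $K\ge1$.
\begin{itemize}
\item[(a)] $F_k(x_n)\ge0$ for all $k,n$.
\item[(b)] For each $n$ there is a function $\omega_n>0$ such that $\|\omega_n\|_q\le K$, $|x_n|\le\omega_n$, and $(x_k)_+\le\omega_n$ whenever $F_k(x_n)\ge1/2$.
\end{itemize}
For a set $J$ of indices put $[v]^q:=\sum_{j\in J}|F_j(v)|^q$. Let $Y$ be the space of pairs $y=(v,\zeta)\in L_q\oplus\ell_q$ with
$$
|y|^q:=\|v\|_q^q+200[v]^q+\|\zeta\|_q^q<\infty.
$$
It is isometric to a closed subspace of an $L_q$ space. We write $F_k(y):=F_k(v)$.

\begin{Lemma}\label{ren}
There is $\e_0=\e_0(q,K)>0$ with the following property. Suppose that $\{F_j\}_{j\in J}$ is an $\e_0$-net of $\{F_k\}$ in $L_p$, and that the elements $\hat x_n=(x_n,\zeta^n)\in Y$ satisfy $|\hat x_n|\le K'$. Let $\ga\ge\ga_1(q,K,K')$ and $\e:=1/(2q\kappa\ga)$. Then there is an equivalent norm $N\le|\cdot|$ on $Y$ such that
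\begin{itemize}
\item[\rm(1)] the modulus of smoothness of $N$ is at most $\ga u^q$;
\item[\rm(2)] $N(\hat x_n)=1$ and $|F_n(y)|\le N(y)$ for all $n$ and $y$;
\item[\rm(3)] $N(y)^q=\e|y|^q$ on the cone $\mathcal C:=\{y:\ \sup_k|F_k(y)|\le\e|y|/2\}$.
\end{itemize}
\end{Lemma}
\begin{proof}
Say that a function $\Psi$ on $\mathbb R$ or on $Y$ has {\it constant $A$} if
$$
\Psi(y+z)+\Psi(y-z)-2\Psi(y)\le A|z|^q\quad\text{for all }y,z.
$$
The function $|\cdot|^q$ has constant $2$ by Clarkson's inequality. For nonnegative functions the property passes to infima: use a function that is nearly minimal at $y$. It also passes to convex envelopes: shift all points of a nearly optimal convex combination by $\pm z$. (Compare \cite[Theorem 2.3 and Lemma 2.5]{ALM}.)

{\bf A function of one variable.} The function $x_+^q$ has constant $1/\kappa$. By homogeneity it suffices to take $z=1$. The second difference is at most $1$ for $x\le0$, and it is nonincreasing for $x\ge1$. For $0\le x\le1$ and $\omega=2^{1-p}$, convexity gives
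$$
(x+1)^q\le\omega^{1-q}x^q+(1-\omega)^{1-q}=2x^q+1/\kappa.
$$
Now let $L:=2+2\cdot8^{p-1}$ and
$$
H_0(x):=\max_{0\le s\le2}\bigl(qs^{q-1}x-(q-1)s^q\bigr),\qquad H(x):=H_0(x)+\tfrac14(|x|-L)_+^q.
$$
The function $H_0$ equals $x_+^q$ for $x\le2$ and is affine for $x\ge2$. Since $x_+^q-H_0$ is convex, $H_0$ has constant $1/\kappa$. The second term of $H$ equals $\inf_{|x'|\le L}|x-x'|^q/4$, so it has constant $1/2$.

Both terms contribute to a second difference of $H$ only if $[x-|z|,x+|z|]$ meets $(0,2)$ and leaves $[-L,L]$. In that case $|z|\ge8^{p-1}$, and $H_0$ contributes at most $4|z|\le|z|^q/2$. So $H$ has constant $1/\kappa$. Also $H\ge0$ and $H(x)\ge|x|^q/8-L^q$.

{\bf Local functions.} For $y=(v,\zeta)$ define
$$
\Psi_n(y):=\int\omega_n^qH(v/\omega_n)+100[v-x_n]^q+\tfrac12\|\zeta-\zeta^n\|_q^q.
$$
Then $\Psi_n$ has constant $1/\kappa$, and $\Psi_n(\hat x_n)=1$. We claim that
\be\label{low}
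\Psi_n(y)\ge\max\bigl\{1/2,\ \sup_k|F_k(y)|^q\bigr\}.
\ee
Put $\eta:=\sup_k|F_k(v-x_n)|\le\e_0\|v-x_n\|_q+[v-x_n]$, and note that $0\le F_k(x_n)\le1$.

Suppose $\eta\ge1/4$. Then $|F_k(v)|\le5\eta$, so it suffices to show that $\Psi_n(y)\ge(5\eta)^q$. This is clear if $[v-x_n]\ge\eta/2$. Otherwise $\|v\|_q\ge\eta((2\e_0)^{-1}-4K)$, and
$$
\Psi_n(y)\ge\eta^q\left(\tfrac18\bigl((2\e_0)^{-1}-4K\bigr)^q-(4LK)^q\right)\ge(5\eta)^q
$$
provided $\e_0\le1/40$ is small enough in terms of $q$ and $K$.

Suppose $\eta<1/4$. If $F_k(x_n)\ge1/2$, then $s:=F_k(v)\in(0,2)$ and $s(x_k)_+/\omega_n\le2$. The definition of $H_0$ gives
$$
\Psi_n(y)\ge qs^{q-1}F_k(v)-(q-1)s^q=F_k(v)^q.
$$
For $k=n$ this yields $\Psi_n(y)\ge(3/4)^q>1/2$. If $F_k(x_n)<1/2$, then $|F_k(v)|\le3/4$. This proves (\ref{low}).

We also have $\Psi_n(y)\ge|y|^q/8-C(q,K,K')$. Together with (\ref{low}) this gives $\Psi_n(y)\ge\e_1|y|^q$ with $\e_1=\e_1(q,K,K')>0$. Choose $\ga_1$ so that $\e\le\min\{\e_1,1/20\}$. Put
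$$
\Psi_*(y):=\e|y|^q+\tfrac14\inf_{g\in\mathcal C}|y-g|^q.
$$
This function has constant $2\e+1/2\le1/\kappa$. We have $|F_k(y)|\le(\e_0+200^{-1/q})|y|\le|y|/10$. Hence $|F_k(y)|\le\e|y|/2+|y-g|/8$ for every $g\in\mathcal C$, and so $|F_k(y)|^q\le\Psi_*(y)$.

{\bf The norm.} Let $\Phi$ be the convex envelope of the infimum of $\Psi_*$ and all functions $|s|^q\Psi_n(y/s)$, $s\in\mathbb R\setminus\{0\}$. It is even, convex and $q$-homogeneous, it has constant $1/\kappa$, and
$$
\max\bigl\{\e|y|^q,\ \sup_k|F_k(y)|^q\bigr\}\le\Phi(y)\le\Psi_*(y)\le|y|^q,\qquad\Phi(\hat x_n)\le1.
$$
So $N:=\Phi^{1/q}$ is an equivalent norm with properties (2) and (3). If $N(y)=N(z)=1$, then $|z|^q\le1/\e$, and by concavity
$$
\frac{N(y+uz)+N(y-uz)}2\le\left(1+\frac{u^q}{2\kappa\e}\right)^{1/q}\le1+\ga u^q.
$$
This is (1).
\end{proof}

\subsection{Proof of Theorem \ref{BT}}

The normalized residuals will be built from two factors. The first carries almost the whole length of each step and makes the step extremal in Lemma \ref{one}. The second changes the norming functionals at the required speed, while adding almost nothing to the length.

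We assume $\ga\ge1/2$, so that $c_*\le1$. Let $r_0:=\e_*/R$, where $\e_*=\e_*(q,b,\ga)$ is small enough. In this subsection the constants $C$ and the constants in $O(\cdot)$ depend only on $q$ and $b$.

{\bf 1. Parameters.} Put $\la:=\kappa b=1-\nu$. Define recursively $\de_k:=r_k^{1/10}$ and
$$
\De_k:=c_*s_k^{p-1}r_{k-1}^p,\qquad d_k:=(1-\sqrt{\de_{k-1}})\De_k,\qquad r_k:=r_{k-1}e^{-(1+\nu s_k)d_k}.
$$
The gap between $d_k$ and $\De_k$ will absorb all relative errors of size $O(\de_k)$. Let
$$
T_n:=\sum_{k\le n}s_kd_k,\qquad U_n:=\sum_{k\le n}(1-s_k)d_k,\qquad\sigma_n:=T_n+U_n.
$$
Then $\ln(r_0/r_n)=(1+\nu)T_n+U_n$, and
\be\label{par}
\De_k\le s_kr_{k-1}^2,\qquad\De_k\le(s_k\De_k)^{1/q}r_{k-1},\qquad0\le\de_{k-1}-\de_k\le\de_kd_k/4.
\ee

{\bf 2. The first factor.} Let $\theta:=(2-q\la)/(q\la)>0$ and $\xi_n:=q\la T_n$. On $(0,\infty)$ consider the probability densities
$$
I_\xi:=e^{-\xi}\one_{(0,e^\xi)},\qquad P_\xi(u):=\theta e^{\theta\xi}u^{-\theta-1}\one_{(e^\xi,\infty)}(u),
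$$
and put
$$
y_n:=e^{\xi_n/p}\Bigl(I_{\xi_n}-\int_0^1P_{\xi_n+z\de_n}\,dz\Bigr),\qquad y_*:=I_0-P_0.
$$
Then $(y_n)_+=e^{-\xi_n/q}\one_{(0,e^{\xi_n})}$ has norm one in $L_q$. Direct integration shows that $Q(n,k):=\int(y_n)_+^{q-1}y_k$ is given by
\be\label{Q}
Q(n,k)=\begin{cases}e^{-\la(T_k-T_n)},&n\le k,\\[3pt]
e^{-(\xi_n-\xi_k)/p}\int_0^1e^{-\theta(\xi_n-\xi_k-z\de_k)_+}dz,&n\ge k.\end{cases}
\ee
Note that $(1/p+\theta)q\la=1+\nu$. Hence $\int(y_n)_+^{q-1}y_*=e^{-(1+\nu)T_n}$. For $n\ge k$ we also get
\be\label{Q1}
Q(n,k)\le e^{\theta\de_k-(1+\nu)(T_n-T_k)},
\ee
\be\label{Q2}
-C\de_kd_k\le\ln\frac{Q(n,k)}{Q(n,k-1)}\le(1+\nu)s_kd_k\qquad(k\ge1).
\ee

{\bf 3. The second factor.} In $L_2(0,\infty)$ let $h_{u,\de}:=\int_0^1\one_{(0,u+z\de)}dz$. Then $0\le h_{u,\de}\le1$ and $\|h_{u,\de}\|_2^2=u+\de/3$. Put
$$
u_n:=U_n+(\de_0-\de_n)/3,\qquad h_n:=h_{u_n,\de_n},\qquad D(n,k):=\|h_n-h_k\|_2^2.
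$$
Thus $\|h_n\|_2^2=U_n+\de_0/3$. Write $h_k-h_{k-1}=h_k'+h_k''$, where
$$
h_k':=h_{u_{k-1}+(1-s_k)d_k,\,\de_{k-1}}-h_{k-1}\ge0.
$$
We have $\|h_k'\|_1=(1-s_k)d_k$ and $\|h_k'\|_\infty\le d_k/\de_k$. Adding $h_k''$ moves the sloping part of the graph horizontally by at most $\de_{k-1}-\de_k$. So (\ref{par}) gives $\|h_k''\|_1\le\de_kd_k/4$ and $\|h_k''\|_\infty\le d_k/4$. Consequently
\be\label{D1}
D(n,k)\le\|h_n-h_k\|_1\le2|\sigma_n-\sigma_k|,\qquad D(k-1,k)\le4d_k^2/\de_k.
\ee
Since $h_n-h_k=1$ between $u_k+\de_k$ and $u_n$ whenever $u_k+\de_k<u_n$,
\be\label{D2}
D(n,k)\ge U_n-U_k-\de_k,\qquad n\ge k.
\ee
Next, $D(n,k)-D(n,k-1)=(1-s_k)d_k-2\<h_n,h_k'+h_k''\>$. So for all $n$
\be\label{D3}
|D(n,k)-D(n,k-1)|\le(1-s_k)d_k+\de_kd_k.
\ee
For $n<k$ put
$$
G(n,k):=D(n,k)-D(n,k-1)-D(k-1,k)=2\<h_{k-1}-h_n,h_k'+h_k''\>.
$$
We have $2\<h_{k-1},h_k'\>\le\|h_{k-1}+h_k'\|_2^2-\|h_{k-1}\|_2^2=(1-s_k)d_k$ and $\<h_n,h_k'\>\ge0$. With (\ref{D1}) this yields
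\be\label{D4}
G(n,k)\le(1-s_k)d_k+(\sigma_{k-1}-\sigma_n)d_k.
\ee

Let $\mathsf B$ be a Brownian motion on a probability space $(\Omega,\mathbb P)$, and set
$$
z(h):=\exp\Bigl(\sqrt{2p/q}\int h\,d\mathsf B-p\|h\|_2^2\Bigr),\qquad z_n:=z(h_n).
$$
The formula for Gaussian exponential moments gives
$$
\mathbb E\,z(h)^{q-1}z(g)=e^{-\|h-g\|_2^2}.
$$
Under the probability measure $z(h)^qd\mathbb P$, the derivative of $\ln z(h)$ in a direction $g$ is a centered Gaussian variable with variance $(2p/q)\|g\|_2^2$. Hence the maps $h\mapsto z(h)\in L_q$ and $h\mapsto z(h)^{q-1}\in L_p$ are $C$-Lipschitz.

{\bf 4. The greedy inequalities.} In $L_q((0,\infty)\times\Omega)$ put
$$
x_n:=y_n\otimes z_n,\qquad x_*:=e^{\de_0/3}y_*\otimes1,\qquad F_n:=(x_n)_+^{q-1}.
$$
Then $\|(x_n)_+\|_q=1$, $F_n(x_*)=r_n/r_0$, and
$$
M(n,k):=F_n(x_k)=Q(n,k)e^{-D(n,k)}\in(0,1].
$$
By (\ref{Q}), (\ref{Q1}) and (\ref{D2}), for all $n$ and $k$,
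\be\label{M}
M(n,k)\le e^{C\de_k}r_n/r_k,\qquad M(n,k)\le2e^{-\la|\sigma_n-\sigma_k|}.
\ee
Define $a_0:=1$ and $a_k:=a_{k-1}(1-s_k\De_k)/M(k-1,k)$. By (\ref{par}) and (\ref{D1}),
\be\label{a}
\ln(a_k/a_{k-1})=-s_k\De_k+\la s_kd_k+O(\de_ks_k\De_k)\le-\nu s_k\De_k/2.
\ee
Put
\be\label{c}
v_k:=a_{k-1}x_{k-1}-a_kx_k,\qquad c_k:=\frac{a_{k-1}\De_k}{r_{k-1}}=c_*(s_kr_{k-1})^{p-1}a_{k-1}.
\ee
We claim that
\be\label{gr}
F_{k-1}(v_k)=s_kr_{k-1}c_k,\qquad|F_n(v_k)|\le r_nc_k\quad\text{for all }n.
\ee
The equality is the definition of $a_k$. For the inequality write
$$
F_n(v_k)=a_{k-1}M(n,k-1)(1-e^\Lambda),\qquad\Lambda:=\ln\frac{a_kM(n,k)}{a_{k-1}M(n,k-1)}.
$$

Let $n\ge k$. Adding (\ref{a}), (\ref{Q2}) and (\ref{D3}), we find that, up to $O(\de_kd_k)$, the number $\Lambda$ lies between
$$
-s_k\De_k+\la s_kd_k-(1-s_k)d_k\qquad\text{and}\qquad d_k-s_k(\De_k-d_k).
$$
Since $d_k\le\De_k\le(1+\la)d_k$, both numbers lie in $[-d_k,d_k]$. Thus $|1-e^\Lambda|\le(1+C\de_k)d_k$. By (\ref{M}),
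$$
|F_n(v_k)|\le(1+C\de_k)d_ka_{k-1}r_n/r_{k-1}\le r_nc_k.
$$

Let $n<k$. Then $Q(n,k)=Q(n,k-1)Q(k-1,k)$, so $e^\Lambda=(1-s_k\De_k)e^{-G(n,k)}$. By (\ref{D1}) and (\ref{D3}), $|G(n,k)|\le(1+C\de_k)d_k$. Hence $e^\Lambda-1\le\De_k$. In the other direction, (\ref{D4}) gives
$$
1-e^\Lambda\le s_k\De_k+G(n,k)_+\le\De_k(1+\sigma_{k-1}-\sigma_n)\le\De_kr_n/r_{k-1}.
$$
As $M\le1$, this proves (\ref{gr}).

In both cases $|\Lambda|\le C\De_k$. So we also have
\be\label{dec}
|F_n(v_k)|\le Ca_{k-1}\De_ke^{-\la|\sigma_n-\sigma_{k-1}|}.
\ee

{\bf 5. The hypotheses of Lemma \ref{ren}.} Condition (a) holds. To check (b), fix $n$. By (\ref{M}), $F_k(x_n)\ge1/2$ implies $|\sigma_k-\sigma_n|\le C$. For all such $k$,
$$
|y_k(u)|\le Ce^{-\xi_n/q}\min\{1,e^{\xi_n}/u\},
$$
and the right side has $L_q$ norm at most $C$. For the same $k$ the intervals $[u_k,u_k+\de_k]$ lie in one interval $[u',u'+C]$ with $u'\ge0$. Since $\int h_k\,d\mathsf B=\int_0^1\mathsf B(u_k+z\de_k)\,dz$,
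$$
z_k\le\exp\Bigl(\sqrt{2p/q}\max_{[u',u'+C]}\mathsf B-pu'\Bigr).
$$
By independence of increments, the $q$th moment of the right side equals $\mathbb E\exp(\sqrt{2pq}\max_{[0,C]}\mathsf B)$, which is finite. The product of the two majorants gives (b) with $K=K(q,b)$.

The formula for $(y_n)_+$, the Lipschitz property of $z(h)^{q-1}$ and (\ref{D1}) give
$$
\|F_k-F_n\|_p\le C|\sigma_k-\sigma_n|^{1/p}\qquad\text{for }|\sigma_k-\sigma_n|\le1.
$$
Choose $J$ so that $\{\sigma_j\}_{j\in J}$ is a maximal $c$-separated subset of $\{\sigma_n\}$. For small $c=c(q,b)$ this gives the required net. By (\ref{M}), (\ref{dec}) and the bound $F_j(x_*)\le e^{-\sigma_j}$,
\be\label{br}
[x_n]\le C,\qquad[x_*]\le C,\qquad[v_k]\le Ca_{k-1}\De_k.
\ee

{\bf 6. The lengths of the steps.} We have
$$
v_k/a_{k-1}=(y_{k-1}-y_k)\otimes z_{k-1}+y_k\otimes(z_{k-1}-z_k)+(1-a_k/a_{k-1})x_k.
$$
By (\ref{D1}) and (\ref{a}), the last two terms have norm $O(\De_k/\de_k)$. The same holds for the difference of the negative parts of $y_{k-1}$ and $y_k$. Indeed, $\|P_z\|_q=Ce^{-z/p}$, so the partial derivatives of $e^{\xi/p}\de^{-1}\int_\xi^{\xi+\de}P_z\,dz$ in $\xi$ and $\de$ have norm $O(1/\de)$. For the positive parts,
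$$
\|(y_k)_+-(y_{k-1})_+\|_q\le(q\la s_kd_k)^{1/q}+\la s_kd_k.
$$
By (\ref{par}), $\De_k/\de_k=O(\de_k(s_kd_k)^{1/q})$. Taking (\ref{br}) into account, we obtain
$$
|(v_k,0)|^q\le(1+C\de_k)q\la s_kd_ka_{k-1}^q\le q\la s_k\De_ka_{k-1}^q.
$$
Let $e_0,e_1,\dots$ be the unit vectors of $\ell_q$. Choose numbers $\zeta_k\ge0$ so that
\be\label{len}
|(v_k,\zeta_ke_k)|^q=q\la s_k\De_ka_{k-1}^q=2q\kappa\ga\,c_k^q.
\ee
The second equality follows from $\De_k^{q-1}=bs_kr_{k-1}^q/(2\ga)$. By (\ref{a}), $\zeta_k^q\le C(a_{k-1}^q-a_k^q)$. Therefore the elements
$$
f_n:=\Bigl(a_nx_n,\ \sum_{k>n}\zeta_ke_k\Bigr)
$$
satisfy $|f_n/a_n|\le K'=K'(q,b)$.

Put $\ga_0:=\max\{1/2,\ga_1(q,K,K')\}$ and apply Lemma \ref{ren} with $\hat x_n=f_n/a_n$. Then $N(f_n)=a_n$, and $F_n$ is the norming functional of $f_n$. We may assume $r_0\le\e/2$. Then (\ref{gr}) and (\ref{len}) show that $f_{k-1}-f_k\in\mathcal C$. Hence $N(f_{k-1}-f_k)=c_k$, and $\ff_k:=(f_{k-1}-f_k)/c_k$ is a unit vector.

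{\bf 7. The dictionary.} Let $g_0$ be the vector $(0,e_0)$ normalized in $N$. All $F_n$ vanish on it. The vectors $r_0f_0/2$ and $(r_0x_*,0)$ have norm less than one. Adding suitable multiples of $g_0$ to them, we get unit vectors $g_1$ and $g_2$. Put
$$
\cD:=\{\pm g_0,\pm g_1,\pm g_2,\pm\ff_1,\pm\ff_2,\dots\},
$$
and let $X$ be the closed span of $\cD$ in $(Y,N)$. Then $X\in\cX(q,\ga)$, and $f:=f_0$ satisfies $\|f\|_{A_1(\cD)}\le6/r_0$.

By (\ref{M}), $|F_n(g_1)|\le r_n$. Also $F_n(g_2)=r_n$. Together with (\ref{gr}) this gives
$$
r_\cD(f_{k-1})=r_{k-1},\qquad F_{k-1}(\ff_k)=s_kr_\cD(f_{k-1}).
$$
By (\ref{c}), the coefficient $c_k$ satisfies (\ref{step}) for both algorithms.

{\bf 8. The error.} Put $V_k:=r_k^{-p}/(pc_*)$. Then $V_0\ge R^p$, $p\De_k=s_k^{p-1}/V_{k-1}$, and
$$
V_k-V_{k-1}\ge(1-\sqrt{\de_{k-1}})w(s_k).
$$
Since $\sqrt{\de_j}$ is a constant multiple of $V_j^{-1/(20p)}$, comparison with an integral gives
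$$
W_k-V_k\le\sum_{j\le k}\sqrt{\de_{j-1}}\,w(s_j)\le4\sum_{j\le k}\sqrt{\de_j}\,(V_j-V_{j-1})\le5\sqrt{\de_k}\,V_k.
$$
Also $V_k\le(1+C\De_k)V_{k-1}$. Hence $\nu s_k^p/W_k\ge(1-C\sqrt{\de_k})\,p\nu s_k\De_k$. By (\ref{a}),
$$
p\ln(1/a_m)\le S_m(\bs,R)+C\sum_k\sqrt{\de_k}\,d_k.
$$
The last sum is at most $\int_0^\infty e^{-\sigma/20}d\sigma$. Theorem \ref{BT} is proved. \qed

\section{Applications to special weakness sequences}
\label{A}

Put $\al_0(s):=\nu s/(1+\nu s)$, so that $\nu s^p=\al_0(s)w(s)$. We use the elementary bound
\be\label{log}
0\le\ln\frac{W_k}{W_{k-1}}-\frac{w(s_k)}{W_k}\le\frac2{W_{k-1}}-\frac2{W_k}.
\ee

\begin{Corollary}\label{mon}
Let $\tau$ be positive and nonincreasing. For $X\in\cX(q,\ga)$ and $f\in A_1(\cD)$, both the DGA and the DGA$^*$ satisfy
$$
\|f_m\|\le C(q,b,\ga)\exp\Bigl(-\frac1p\sum_{k=1}^m\frac{\al_0(t_k)}k\Bigr).
$$
For $\ga\ge\ga_0(q,b)$ there is a single example in which the reverse inequality holds, with another constant, for both algorithms and all $m$.
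\end{Corollary}
\begin{proof}
Let $R=1$, let $\bs$ be admissible, and put $L_k:=\ln(W_k/(k+1))$. Then $L_0=0$ and
$$
(p-1)\ln\al_0(t_k)\le(p-1)\ln t_k\le L_k\le\ln2.
$$
Summation by parts shows that $\sum_{k\le m}\al_0(t_k)(L_k-L_{k-1})$ lies between $(p-1)\int_0^1\ln x\,dx$ and $\ln2$. By (\ref{log}),
$$
S_m(\bs,1)\ge\sum_{k=1}^m\al_0(t_k)\frac{w(s_k)}{W_k}=\sum_{k=1}^m\frac{\al_0(t_k)}k+O(1),
$$
with equality in the first step for $\bs=\tau$. Apply Remark \ref{R1}, and Theorem \ref{BT} with $\bs=\tau$.
\end{proof}

We say that $\tau$ has limit distribution $\pi$ if $\frac1n\sum_{k\le n}\psi(t_k)\to\int\psi\,d\pi$ for every continuous $\psi$ on $[0,1]$. If $\pi$ is not concentrated at $0$, define the {\it effective weakness parameter}
$$
t_*:=\min_{0\le x\le1}\frac{\int\max(t,x)^p\,d\pi(t)}{\int\max(t,x)^{p-1}\,d\pi(t)}\in(0,\bar t].
$$

\begin{Corollary}\label{per}
Let $\tau$ have a limit distribution that is not concentrated at $0$. For $X\in\cX(q,\ga)$ and $f\in A_1(\cD)$, both algorithms satisfy
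$$
\|f_m\|\le m^{-\al_0(t_*)/p+o(1)}.
$$
For $\ga\ge\ga_0(q,b)$ this rate is attained by the DGA$^*$ in a single example. If in addition $\tau$ is periodic, then for $0\le\al\le1$
\be\label{two}
\sup_{X\in\cX(q,\ga)}\ga_m^{\tau,b,\mu}(\al,X)^*\asymp m^{-\min\{\al,\,\al_0(t_*)\}/p},
\ee
with constants depending on $q,b,\ga,\tau$. For constant $\tau$ we have $t_*=t$, and (\ref{two}) also holds for the DGA.
\end{Corollary}
\begin{proof}
Let $\psi(t):=\min_{s\ge t}(s^p-t_*s^{p-1})$. The minimum is attained at $s=\max(t,t_*/q)$. Taking $x=t_*/q$ in the definition of $t_*$ gives $\int\psi\,d\pi\ge0$. Taking the minimizing $x$ gives $\int\psi\,d\pi\le0$. So the partial sums $\sum_{k\le n}\psi(t_k)$ are $o(n)$, and they are bounded if $\tau$ is periodic.

We have the identity
$$
\nu s^p=\al_0(t_*)w(s)+\frac{\nu}{1+\nu t_*}(s^p-t_*s^{p-1}).
$$
Hence every admissible $\bs$ satisfies
$$
S_m(\bs,R)\ge\al_0(t_*)\sum_{k=1}^m\frac{w(s_k)}{W_k}+\frac\nu{1+\nu t_*}\sum_{k=1}^m\frac{\psi(t_k)}{W_k}.
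$$
Equality holds for the positive admissible sequence $s_k=\max(t_k,t_*/q)$.

Uniformly in admissible $\bs$ we have $W_k\asymp R^p+k$, and $W_k$ is nondecreasing. By (\ref{log}), the first sum is $\ln(1+m/R^p)+O(1)$. Summation by parts shows that the second sum is $o(\ln m)$, and $O(1)$ in the periodic case. The first two statements now follow from Remark \ref{R1} and Theorem \ref{BT}.

In the periodic case, Theorems \ref{main}(i) and \ref{BT} show that the left side of (\ref{two}) has the order of
$$
\sup_{R\ge1}R^{-\al}(1+m/R^p)^{-\al_0(t_*)/p}.
$$
Up to constants, this supremum is attained at $R^p=m$ if $\al\le\al_0(t_*)$, and at $R=1$ otherwise. For constant $\tau$ the extremal sequence is $\tau$ itself, so Theorem \ref{BT} applies to both algorithms.
\end{proof}

We now turn to the sequences $\tau(\cN,t)$ in a Hilbert space.

\begin{Corollary}\label{dens}
Let $\cN$ have asymptotic density $d>0$, let $t,b\in(0,1]$, and put
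$$
\beta:=\frac{(2-b)t\sqrt d}{2\bigl(1+\sqrt d+(2-b)t\sqrt d\bigr)}.
$$
In a Hilbert space the WGA$(\cD,\tau(\cN,t),b)$ satisfies $\|f_m\|\le m^{-\beta+o(1)}$ for all $\cD$ and $f\in A_1(\cD)$. If $t\le1/10$, there is an example with $\|f_m\|\ge m^{-(1+35t)\beta-o(1)}$.
\end{Corollary}
\begin{proof}
Here $\pi$ has mass $d$ at $t$ and mass $1-d$ at $0$. For $p=2$ the equation $\int\psi\,d\pi=0$ reads $dt(t-t_*)=(1-d)t_*^2/4$. Thus $t_*=2t\sqrt d/(1+\sqrt d)$ and $\al_0(t_*)/2=\beta$. Apply Corollary \ref{per}, adding an orthogonal direction to the space and the dictionary if the dimension is one. For the example, apply Theorem \ref{HT} with $s_k=\max(t_k,t_*/2)$.
\end{proof}

\section{Discussion}
\label{D}

{\bf The range of $\al$.} For constant $t$ and $\ga\ge\ga_0(q,b)$, relation (\ref{two}) shows exactly how far Theorem \ref{known} extends. A bound $Cm^{-\al/p}$ holds throughout $\cX(q,\ga)$ if and only if
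$$
\al\le\frac{(1-\kappa b)t}{1+(1-\kappa b)t}.
$$
For $q=2$ this is the range obtained in \cite[Theorem 2.3]{ST} for Hilbert spaces. That range is therefore valid in all 2-smooth spaces of dimension at least two, and it is optimal for a suitable equivalent norm on a Hilbert space.

{\bf The worst realization.} The extremal sequence in Corollary \ref{per} shows how very weak steps do harm. The worst realization does not skip them. It raises their quality to the common level $t_*/q$. Such steps increase the sum of the coefficients but barely reduce the error. This is why, for $q=2$ and small $d$, the exponent is proportional to $\sqrt d$.

{\bf What remains open.} Theorem \ref{main}(ii) concerns the whole class $\cX(q,\ga)$ with large $\ga$. An individual space may behave better. For the Hilbert norm and $t=b=1$ the sharp exponent is about $0.182$ (see \cite{S,KS}), while our renormed space gives exactly the exponent $1/6$ of \cite{DT}. For the Hilbert norm and nonmonotone $\tau$ we have determined the exponent only for $\bar t\le1/10$, and only up to the factor $1+35\bar t$. For nonmonotone $\tau$ we have not proved that Theorem \ref{main}(i) is sharp for the unstarred DGA.

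\end{document}
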